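# On the Length of Locally Optimal Triangulations of Convex and Nonconvex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangulation is *k-optimal* if it cannot be shortened by exchanging at most $k$ of its edges. We determine the worst-case ratio between the length of such a triangulation and that of a minimum weight triangulation. For convex $n$-gons and $k=1$ the ratio is $\Theta(n)$. For convex polygons and $k\ge2$ it is $1+\Theta(1/\log k)$. In particular, optimality on pentagons already gives a constant factor, whereas a factor of $1+\varepsilon$ takes exchanges of $2^{\Theta(1/\varepsilon)}$ edges. Convexity is essential. For simple polygons with at most $n$ vertices and at most $r\le n$ reflex angles the ratio is $\Theta(r+\log n)$ whenever $2\le k\le r/5$. For sets of at most $n$ points it is $\Theta(n)$ whenever $1\le k\le n/4-1$.

**Key Words.** Minimum weight triangulation, Polygon, Local search, Approximation ratio, Alphabetic tree.

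## 1. Introduction and Preliminaries

All polygons in this paper are simple, and no three vertices are collinear. A *triangulation* of a polygon $P$ is a maximal set of pairwise noncrossing internal diagonals; the sides of $P$ do not belong to it. A triangulation of a point set $S$ is a maximal noncrossing set of segments between points of $S$, hull edges included. We write $|T|$ for the total length of a set $T$ of segments. A triangulation of least length is a *minimum weight triangulation* (MWT), and its length is $\mathrm M(P)$ or $\mathrm M(S)$. Logarithms are binary.

An MWT of a polygon can be found in cubic time [11]. For convex polygons there is also a linear-time approximation scheme [12]. For point sets the problem is NP-hard [16], but it admits constant-factor approximations [13], [1] and a quasi-polynomial approximation scheme [17].

Levcopoulos and Lingas [14] proved that the greedy triangulation of a convex polygon has length $O(\mathrm M(P))$. They began from a property that it shares with an MWT: no *flip*, that is, no exchange of the two diagonals of a convex quadrilateral, makes it shorter. Their proof then needs further properties, which they derive separately from the greedy order and from global optimality. This suggests a question. *Does local optimality alone force a triangulation to be short, and how much of it is needed?*

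DEFINITION 1.1. A triangulation $T$ is *$k$-optimal* if $|T|\le|T'|$ for every triangulation $T'$ that contains all but at most $k$ edges of $T$.

The 1-optimal triangulations are well studied. They underlie the LMT-skeleton [4], which is used to solve large instances exactly [7], and they are known to have no exclusion region [5]. Optimality on larger subpolygons has also been considered; see the survey [18]. However, we know of no earlier analysis of the ratio $|T|/\mathrm M(P)$ for $k\ge2$. The corresponding ratio for Euclidean traveling salesman tours is unbounded for every fixed $k$ [3].

Flips alone allow a ratio of $\Theta(n)$ in convex $n$-gons, by a simple example in the spirit of Kirkpatrick's [10]. Our main result is that, for $k\ge2$,

$$\sup\left\{\frac{|T|}{\mathrm M(P)}:\ P\text{ convex},\ T\text{ a $k$-optimal triangulation of }P\right\}=1+\Theta\!\left(\frac1{\log k}\right).$$

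Thus one can certify a constant factor by inspecting three adjacent triangles at a time, however the triangulation was produced. The convergence to the optimum is much slower than the rate $1+\Theta(1/\sqrt k)$ known for local search on several planar packing and covering problems [9].

For polygons with $r$ reflex angles, an $O(r)$ bound for the greedy triangulation is announced in [14]. We prove the bound $O(r+\log n)$ for 2-optimal triangulations, and show that both terms are needed even when $k$ is as large as $r/5$. For point sets the ratio remains $\Theta(n)$ up to $k=n/4-1$. We do not optimize constants or bound the number of exchanges needed to reach a local optimum. We also do not determine the ratio for $0<r<5k$.

Cutting $P$ along a subset of a triangulation $T$ divides it into polygons, called *pieces*. If $T$ is $k$-optimal, it induces a $k$-optimal triangulation of every piece, and an MWT of every piece with at most $k+1$ triangles.

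Section 2 treats $k=1$ and, for convex polygons, $k=2$. Sections 3 and 4 prove the upper and lower bounds of the main result. Section 5 deals with nonconvex polygons and point sets.

## 2. Two Exchanges Suffice for a Constant Factor in Convex Polygons

Since sides are not counted, $\mathrm M(P)$ can be far smaller than the perimeter of $P$. The first lemma removes this difficulty. It does not need convexity.

LEMMA 2.1. *Let $T$ be a 1-optimal triangulation of a polygon. Let $u,v,w$ be consecutive vertices such that $uw$ is a diagonal not in $T$. Then $\max(|vu|,|vw|)\le4|uw|$.*

PROOF. Put $\delta=|uw|$ and $D=\max(|vu|,|vw|)$. If the angle at $v$ is at least $60^\circ$, then $D\le2\delta/\sqrt3$. Assume that it is smaller. Let $u=w_0,w_1,\dots,w_{m+1}=w$ be the neighbors of $v$ in $P\cup T$, in angular order. Then $m\ge1$, and for $1\le i\le m$ the edge $vw_i$ crosses $uw$ at distance at least $D-\delta$ from $v$.

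Suppose that the longest of these edges, $vw_i$, is longer than $D$. It is then a longest side of both its triangles, so their angles at $w_i$ are acute and their union is convex. The other diagonal $w_{i-1}w_{i+1}$ lies opposite an angle of less than $60^\circ$ at $v$. It is therefore shorter than $vw_i$, a contradiction.

Hence every $w_i$ is within $\delta$ of $uw$, and any two of them are within $3\delta$ of each other. Now choose $w_i$ farthest from the line $uw$. The segment $w_{i-1}w_{i+1}$ crosses $vw_i$, so 1-optimality gives $D-\delta\le|vw_i|\le3\delta$. □

COROLLARY 2.1. *Let $T$ be a 1-optimal triangulation and $U$ an MWT of a polygon $P$. The triangles of $U$ that are not triangles of $T$ have total perimeter at most $18\,\mathrm M(P)$. So do the nontriangular pieces obtained by cutting along $T\cap U$.*

PROOF. The perimeter of such a triangle is at most nine times the total length of its sides in $U$. This follows from Lemma 2.1 if it has one side in $U$, and from the triangle inequality if it has more. Each edge of $U$ lies in two triangles. The nontriangular pieces are unions of the triangles just considered. □

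THEOREM 2.1. *Every 1-optimal triangulation $T$ of an $n$-gon $P$ satisfies $|T|\le9n\,\mathrm M(P)$. For every $n\ge4$, some convex $n$-gon has a 1-optimal triangulation with $|T|\ge\frac23(n-3)\mathrm M(P)$.*

PROOF. By Corollary 2.1, no edge of $T$ is longer than $9\,\mathrm M(P)$.

For the example, take the points $p_j=(j\varepsilon,(-1)^j)$, $0\le j<n$, with the zigzag diagonals $p_jp_{j+1}$. A flip replaces $p_jp_{j+1}$ by the strictly longer $p_{j-1}p_{j+2}$. This remains true when the two rows are bent slightly outward to make the polygon convex. The zigzag has length at least $2(n-3)$. On the other hand, cutting off each row leaves a quadrilateral, so $\mathrm M(P)\le3$ for small $\varepsilon$. □

The next two lemmas are counterparts of Lemmas 2.2–2.4 of [14], obtained here from 2-optimality alone. In both, $P$ is convex, $T$ is a 2-optimal triangulation of $P$, and $d$ is a diagonal of $P$. Let $e_1,\dots,e_m$ be the edges of $T$ crossing $d$, in order along $d$; we may assume $m\ge1$. Let $\Delta_0,\dots,\Delta_m$ be the triangles that $d$ traverses, so that $e_i$ separates $\Delta_{i-1}$ from $\Delta_i$.

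LEMMA 2.2. *For every $t\ge|d|$, the edges $e_i$ of length at most $t$ have total length at most $24\pi t$.*

PROOF. The union $Q$ of the $\Delta_i$ is convex. Let $\sigma_i$ consist of the sides of $\Delta_i$ on the boundary of $Q$. There is one such side for $0<i<m$, and there are two for $i=0,m$. Put $\sigma_{m+1}=\emptyset$. We claim that

$$|e_i|\le2\,(|\sigma_{i-1}|+|\sigma_i|+|\sigma_{i+1}|).\tag{1}$$

For $i\in\{1,m-1,m\}$ this follows from the triangle inequality. For other $i$, each of the three $\sigma$'s is a segment lying on one side of $d$.

*Case 1. $\sigma_{i-1}$ and $\sigma_i$ lie on the same side.* Flipping $e_i$ shows that $|e_i|\le|\sigma_{i-1}|+|\sigma_i|$.

*Case 2. $\sigma_i$ and $\sigma_{i+1}$ lie on the same side.* Flipping $e_{i+1}$ shows that $|e_i|\le|\sigma_i|+|e_{i+1}|\le2|\sigma_i|+|\sigma_{i+1}|$.

*Case 3. The sides alternate.* Write $\sigma_{i-1}=a_0a_1$, $\sigma_i=b_0b_1$ and $\sigma_{i+1}=a_1a_2$, with $e_i=a_1b_0$ and $e_{i+1}=a_1b_1$. These two edges can be exchanged for $a_0a_2$ and $a_0b_1$. Hence

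$$|e_i|+|e_{i+1}|\le(|\sigma_{i-1}|+|\sigma_{i+1}|)+(|\sigma_{i-1}|+|e_{i+1}|).$$

This proves (1). Let $K$ be the disk of radius $2t$ about the midpoint of $d$. If $|e_i|\le t$, then (1) remains true with each $\sigma_j$ replaced by $\sigma_j\cap K$. Indeed, $e_i$ lies within $3t/2$ of the center, and $e_i\cup\sigma_{i-1}\cup\sigma_i\cup\sigma_{i+1}$ is connected. If this set leaves $K$, the three $\sigma$'s therefore have length at least $t/2$ inside $K$.

The part of the boundary of $Q$ inside $K$ has length at most $4\pi t$, by convexity. Summing over $i$ gives the bound $6\cdot4\pi t$. □

LEMMA 2.3. *If an edge $e$ of $T$ crosses $d$ at $z$, then an endpoint of $e$ is within $8|d|$ of $z$.*

PROOF. Scale so that $|d|=2$, and put the origin at the midpoint of $d$. Let $e_0$ be a side of $\Delta_0$ other than $e_1$, and let $e_{m+1}$ be a side of $\Delta_m$ other than $e_m$. Every $e_j=xy$ meets $d$, so

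$$|xy|\ge\|x\|+\|y\|-2.\tag{2}$$

Suppose that $x$ and $x'$ are joined by a path of two or four segments $e_j$ whose inner vertices have norm at least 12. Then

$$|xx'|\le\max(\|x\|,\|x'\|)+4.\tag{3}$$

This is clear if $x$ or $x'$ has norm at most 4. Otherwise, each segment $yy'$ of the path meets the unit disk, so the angle between the vectors $y$ and $-y'$ is at most $\arcsin(1/\|y\|)+\arcsin(1/\|y'\|)$. The angle between $x$ and $x'$ is thus at most $2\arcsin\frac14+6\arcsin\frac1{12}<60^\circ$, which gives (3).

It suffices to show that $e$ has an endpoint of norm less than 14. Suppose not. Call $e_j$ *deep* if both its endpoints have norm at least 12. Note that $e_0$ and $e_{m+1}$ are not deep. Choose a deep edge $e_i=ab$ maximizing $\|a\|+\|b\|$, named so that $\|b\|\ge14$. By maximality, any $e_j$ of the form $a'b$ has $\|a'\|\le\|a\|$, and any $e_j$ of the form $ab'$ has $\|b'\|\le\|b\|$.

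*Case 1. $e_{i-1}$ and $e_{i+1}$ meet $e_i$ at the same endpoint.* Suppose that they are $a'b$ and $a''b$. Flipping $e_i$ and using (2) and (3) gives $\|a\|+\|b\|-2\le|a'a''|\le\|a\|+4$, so $\|b\|\le6$. If the common endpoint is $a$, we get $\|a\|\le6$ in the same way. Both are impossible.

*Case 2. They meet $e_i$ at different endpoints.* Reversing the numbering if necessary, let $e_{i-1}=a'b$ and $e_{i+1}=ab'$. Flipping $e_i$ gives

$$\|a\|+\|b\|-2\le|a'b'|\le\|a\|+\|b'\|.$$

Thus $\|b'\|\ge\|b\|-2\ge12$. So $e_{i+1}$ is deep, and $e_{i+2}$ is defined.

*Subcase A. $e_{i+2}=ab''$.* Flipping $e_{i+1}$ gives $\|a\|+\|b'\|-2\le|bb''|\le\|b\|+4$. Hence $\|a\|\le8$, a contradiction.

*Subcase B. $e_{i+2}=a''b'$.* Maximality gives $\|a''\|\le\|a\|+2$. Exchange $ab$ and $ab'$ for $a'a''$ and $a'b'$, and apply (3) to the path $a',b,a,b',a''$. We obtain

$$2\|a\|+\|b\|+\|b'\|-4\le(\|a\|+6)+(\|a\|+\|b'\|).$$

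Hence $\|b\|\le10$, again a contradiction. □

We finish with a charging argument modeled on that of [14].

THEOREM 2.2. *Every 2-optimal triangulation $T$ of a convex polygon $P$ satisfies $|T|=O(\mathrm M(P))$.*

PROOF. Let $U$ be an MWT. Assign each $e\in T\setminus U$ to a triangle $\Delta$ of $U$ that contains its midpoint. Then $\Delta$ is not a triangle of $T$, and $e$ crosses a side of $\Delta$.

Let $p$ be the perimeter of $\Delta$, so that its diameter is at most $p/2$. By Lemma 2.3, the midpoint of $e$ is within $9p/2$ of an endpoint of $e$. Hence $|e|\le9p$. Apply Lemma 2.2 with $t=9p$ to each side of $\Delta$ that is a diagonal. It shows that the edges assigned to $\Delta$ have total length $O(p)$. Corollary 2.1 now gives $|T\setminus U|=O(\mathrm M(P))$. □

## 3. The k-Optimal Triangulations of Convex Polygons Approach the Optimum

We shall cut $T$ into pieces small enough to be optimally triangulated, and compare them with an MWT $U$. Cutting along an edge $e$ will cost a constant times

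$$X(e)=\sum_{d\in U,\ d\text{ crosses }e}\min(|e|,|d|).$$

For $F\subseteq T$, let $X(F)=\sum_{e\in F}X(e)$. In the two lemmas below, $P$ is convex and $T$ is 2-optimal.

LEMMA 3.1. *We have $X(T)\le24\pi(|T|+|U|)$.*

PROOF. For a fixed $d\in U$, the crossings with $|e|\le|d|$ contribute at most $24\pi|d|$, by Lemma 2.2. Since $U$ is also 2-optimal, the remaining crossings are bounded in the same way with the roles of $T$ and $U$ exchanged. □

In the next proof, edges of $U$ are moved onto the vertices of a convex piece. Yousefi and Young [19] use a similar operation at a constant-factor loss. Here the loss must be additive.

LEMMA 3.2. *If $F\subseteq T$ cuts $P$ into pieces $Q_1,\dots,Q_s$, then $\sum_j\mathrm M(Q_j)\le|U|+20X(F)$.*

PROOF. Fix a piece $Q$. For a vertex $x$ of $Q$, put $x^*=x$. Any other vertex $x$ of $P$ is separated from $Q$ by a unique side $ab\in F$ of $Q$. Let $x^*$ be the nearer of $a$ and $b$. The bisector of $ab$ meets the convex chain cut off by $ab$ exactly once. Hence the vertices with a common image are consecutive on $P$.

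Contracting a side of a triangulated polygon with at least four vertices collapses one triangle and leaves a combinatorial triangulation. Contract all sides $xy$ of $P$ with $x^*=y^*$. Since $Q$ is convex, this turns $U$ into a triangulation of $Q$. Each of its diagonals has the form $x^*y^*$ for some $d=xy\in U$.

For such a $d$, the vertices $x^*$ and $y^*$ are distinct and not adjacent on $Q$. So $d$ passes through the interior of $Q$. Let $z$ be the end of $d\cap Q$ nearer to $x$. Either $z=x=x^*$, or $d$ crosses at $z$ the side $e\in F$ that separates $x$ from $Q$. In the latter case $|zx^*|\le|e|$. Moreover, Lemma 2.3 places an endpoint of $e$ within $9|d|$ of $x$, so $|xx^*|\le9|d|$ and $|zx^*|\le10|d|$. Treating $y$ in the same way, we get

$$|x^*y^*|\le|d\cap Q|+10\sum_e\min(|e|,|d|),$$

where $e$ ranges over the sides of $Q$ crossed by $d$.

Now sum over all pieces. The segments $d\cap Q$ that occur do not overlap, and each crossing between $F$ and $U$ is counted for at most two pieces. □

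THEOREM 3.1. *There is an absolute constant $C$ such that, for every $k\ge2$, every $k$-optimal triangulation $T$ of a convex polygon $P$ satisfies*

$$|T|\le\left(1+\frac C{\log k}\right)\mathrm M(P).$$

PROOF. We use Baker's shifting technique [2]. Put $\ell=\lfloor\log(k+2)\rfloor$. Root the dual tree of $T$ at a leaf, so that each triangle has at most two children. For $1\le j\le\ell$, let $F_j$ consist of the edges of $T$ whose deeper triangle has depth congruent to $j$ modulo $\ell$.

Each piece of $F_j$ has at most $2^\ell-1\le k+1$ triangles, so $T$ triangulates it optimally. Lemma 3.2 gives

$$|T|\le|F_j|+|U|+20X(F_j).$$

The sets $F_j$ partition $T$. Averaging over $j$ and using Lemma 3.1, we obtain

$$|T|\le|U|+\frac{|T|+480\pi(|T|+|U|)}{\ell}.$$

The numerator is $O(\mathrm M(P))$ by Theorem 2.2. □

## 4. The Rate 1/log k Cannot Be Improved

We use the correspondence between flat polygons and search trees of Levcopoulos, Lingas and Sack [15]. Let $w_1,\dots,w_N$ be positive weights with sum 1, and put $x_i=w_1+\dots+w_i$. The points $(x_i,\eta x_i(1-x_i))$, $0\le i\le N$, form a convex polygon $P_\eta$ for each $\eta>0$.

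The triangulations of $P_\eta$ correspond to the ordered full binary trees with $N$ leaves. The root is the side from $(0,0)$ to $(1,0)$, the leaves are the other sides, and the remaining nodes are the diagonals. The *cost* of a tree is $\sum_iw_i\,\mathrm{depth}(i)$. As $\eta\to0$, the length of a triangulation tends to the cost of its tree minus 1.

FACT 4.1 (Gilbert and Moore [6]). *Some ordered binary tree has cost at most $H+2$, where $H=\sum_iw_i\log(1/w_i)$.*

We shall choose weights that look nearly uniform to any exchange of $k$ edges, but lose a constant amount of entropy every $O(\log k)$ levels. They come from a discrete form of the classical Riesz product.

Let $B=2^b$ be the least power of two with $B\ge16(k+2)^3$. Put $m=600$ and $N=B^m$. Let $f$ be the function of period 1 that equals $10/11$ on $[\frac14,\frac34)$ and $12/11$ on the rest of $[0,1)$. Let $\mu$ be the measure on $[0,1)$ with density

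$$\prod_{j=0}^{m-1}f(B^jx).$$

Each factor has mean 1 and depends on its own base-$B$ digit of $x$. Hence $\mu$ is a probability measure under which the digits are independent. Set $w_i=\mu([\frac{i-1}N,\frac iN))$. Intervals below are half-open, and $|I|$ is the length of $I$.

LEMMA 4.1. *For every interval $I\subseteq[0,1)$ there is a $\rho>0$ such that each dyadic interval $J\subseteq I$ satisfies*

$$\bigl|\mu(J)-\theta_J\,\rho|J|\bigr|\le2\rho|I|/B\qquad\text{for some }\theta_J\in[1,\tfrac74].$$

PROOF. A *cell of order $\ell$* is an interval obtained by fixing the first $\ell$ digits. Its mean density is the product of the factors belonging to those digits. Choose $\ell$ with $B^{-\ell-1}<|I|\le B^{-\ell}$. Then $I$ meets one cell of order $\ell$ or two adjacent ones.

The digit strings of adjacent cells agree up to some position, differ there, and then continue with $B-1,\dots,B-1$ and $0,\dots,0$. The digits $0$ and $B-1$ give equal factors. So the two mean densities have ratio at most $6/5$. Since $(6/5)^3<7/4$, the cells of order $\ell+2$ that meet $I$ all have mean density in $[\rho,\frac74\rho]$ for some $\rho$.

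If $J$ is a union of such cells, the assertion holds with no error. Otherwise $J$ lies inside one of them. Then both $\mu(J)$ and $\rho|J|$ are at most $\frac74\rho|I|/B$, and we take $\theta_J=1$. □

Let $T$ be the triangulation given by the complete binary tree of depth $bm$.

LEMMA 4.2. *Every triangulation $T'\ne T$ that contains all but at most $k$ edges of $T$ has strictly greater cost than $T$.*

PROOF. The change in cost is additive over the pieces obtained by cutting along $T\cap T'$. We may therefore assume that only one piece is retriangulated. It has at most $k+1$ triangles.

In both trees, label the root by $[0,1)$, and label the children of a node by the two halves of its label. At most $k+2$ unchanged subtrees hang from the piece. Let their roots have labels $J_1,J_2,\dots$ in $T$ and $J'_1,J'_2,\dots$ in $T'$, from left to right. These are two different partitions of the same interval. Let $h_i$ be the increase in depth of the $i$th subtree. Then $|h_i|\le k$ and $|J'_i|=2^{-h_i}|J_i|$, and the cost increases by $\sum_ih_i\mu(J_i)$.

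Split the indices into blocks, ending a block at each $i$ for which $J_i$ and $J'_i$ have the same right endpoint. A block with one index contributes zero, and some block has more than one index. We show that each such block contributes a positive amount.

In such a block the $J_i$ and the $J'_i$ partition a common interval $I$, and $J_i\ne J'_i$ for every $i$. The numbers $g_i=|J_i|-|J'_i|$ have sum zero. Let $G$ be the sum of the positive ones. Then $|g_i|\le G$, and corresponding endpoints of $J_i$ and $J'_i$ differ by at most $G$.

If $h_i\ne0$, then $G\ge|g_i|\ge|J_i|/2$. If $h_i=0$, then $J_i$ and $J'_i$ are distinct dyadic intervals of equal length, so $G\ge|J_i|$. Applying this to the longest $J_i$ gives

$$G\ge\frac{|I|}{2(k+2)}.$$

For integers $h\ge1$ we have $h\ge2(1-2^{-h})$ and $h\le2^h-1$. Hence $h_i|J_i|\ge2g_i$ when $h_i>0$, and $|h_i|\,|J_i|\le|g_i|$ when $h_i<0$. By Lemma 4.1, the block contributes at least

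$$\rho\left(2G-\tfrac74G\right)-k(k+2)\frac{2\rho|I|}B\ \ge\ \rho|I|\left(\frac1{8(k+2)}-\frac{2k(k+2)}B\right)>0.\qquad\square$$

THEOREM 4.1. *There is an absolute constant $c>0$ such that, for every $k\ge2$, some convex polygon $P$ with $k^{O(1)}$ vertices has a $k$-optimal triangulation $T$ with*

$$|T|\ge\left(1+\frac c{\log k}\right)\mathrm M(P).$$

PROOF. Lemma 4.2 gives finitely many strict inequalities, so $T$ is $k$-optimal in $P_\eta$ for all small $\eta$. Its length tends to $bm-1$.

Each of the first $m$ digits has entropy $b-\gamma$, where

$$\gamma=\tfrac6{11}\log\tfrac{12}{11}+\tfrac5{11}\log\tfrac{10}{11}>\tfrac1{200}.$$

Thus $H=m(b-\gamma)<bm-3$. By Fact 4.1, the limit of $\mathrm M(P_\eta)$ is less than $bm-2$. For small $\eta$ the ratio therefore exceeds $1+1/(bm)$. Finally, $bm=O(\log k)$, and the polygon has $2^{bm}+1$ vertices. □

## 5. Reflex Angles Defeat Local Optimality

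We first derive an upper bound from the convex case.

THEOREM 5.1. *Every 2-optimal triangulation $T$ of a polygon $P$ with $n$ vertices and $r$ reflex angles satisfies $|T|=O(r+\log n)\,\mathrm M(P)$.*

PROOF. It suffices to prove $|T|=O(r+\log n)\,p$, where $p$ is the perimeter of $P$. The theorem then follows by applying this bound to the nontriangular pieces of Corollary 2.1.

As in [8], at most two edges of $T$ at each reflex vertex divide its angle into convex parts. These at most $2r$ edges have total length at most $rp$, and they cut $P$ into convex pieces. By Theorem 2.2, it remains to bound the sum of $\mathrm M(Q)$ over the pieces $Q$.

Suppose that $c$ sides of $Q$ are cuts, and that its other sides have total length $\beta$. Cut off each maximal chain of these other sides, and triangulate it by repeated halving at the median vertex. (If $c=0$, use the chain of all sides but one.) This costs at most $\beta\lceil\log n\rceil$. What remains needs at most $2c$ diagonals. Hence $\mathrm M(Q)\le\beta\lceil\log n\rceil+2cp$. Over all pieces, $\sum\beta=p$ and $\sum c\le4r$. □

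Both lower bounds come from one construction. Fix an integer $m\ge1$, a number $h\in(0,1]$, and a sufficiently small $\eta\in(0,h)$. In what follows, *lengths are measured after multiplying all $y$-coordinates by $h$*. This scaling affects neither crossings nor the convexity of angles.

Put $u_{2m+1}=(-1,-2)$ and

$$u_i=\bigl(-1-\eta t,\ 2-\eta^2t(3-t)\bigr),\qquad t=i/m,\quad0\le i\le m.$$

Join $u_m$ to $u_{2m+1}$ by an almost straight circular arc that bulges to the right but stays in $x<-1$, except at $u_{2m+1}$. On this arc choose $u_{m+1},\dots,u_{2m}$ in descending order, with $y$-coordinates within $\eta$ of $-1$. Put $v_j=-u_{2m+1-j}$, and let

$$P_0=(u_0,\dots,u_{2m+1},v_{2m+1},\dots,v_0).$$

Thus $P_0$ is the rectangle $[-1,1]\times[-2,2]$ with a thin pocket attached to each vertical side. It has the following two properties, and their mirror images.

(i) The vertices $u_1,\dots,u_{2m}$ are reflex, except for $u_m$.

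(ii) Every $v_j$ sees $u_0,\dots,u_{2m+1}$ in this angular order, from top to bottom.

For (ii), note that the sides $u_iu_{i+1}$ with $i<m$ have slopes in $[\eta,3\eta]$, so their lines pass above every $v_j$. The remaining sides of the chain are almost vertical.

Call $u_iv_j$ the *rung* $(i,j)$. A *ladder* is a sequence of rungs from $(0,0)$ to $(2m+1,2m+1)$ in which each step increases one index by one. Every ladder triangulates $P_0$. Let $L$ be the ladder that runs through

$$(0,0),\ (m,0),\ (m,m),\ (m+1,m),\ (m+1,m+1),\ (2m+1,m+1),\ (2m+1,2m+1).$$

It has $m+1$ rungs at each of $v_0$, $u_m$, $v_{m+1}$ and $u_{2m+1}$.

LEMMA 5.1. *For small $\eta$, the ladder $L$ is strictly shorter than every other ladder.*

PROOF. It suffices to prove this in the limit $\eta=0$. There the length of a rung is an increasing function of the difference between the heights of its ends. These differences are as follows.

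| | $j=0$ | $1\le j\le m$ | $j\ge m+1$ |
|---|---|---|---|
| $i\le m$ | 0 | 1 | 4 |
| $m+1\le i\le2m$ | 3 | 2 | 1 |
| $i=2m+1$ | 4 | 3 | 0 |

A ladder has one rung for each value of $s=i+j$. The entry 0 occurs only for $s\le m$ and $s\ge3m+2$, and no entry below 2 occurs for $s=2m+1$. Hence $L$ uses a smallest entry for every $s$.

Any ladder that does the same must contain $(m,0)$, $(m,m)$, $(m+1,m+1)$ and $(2m+1,m+1)$, since these are the unique minima for their values of $s$. It must also use $(m+1,m)$ rather than $(m,m+1)$. So it equals $L$. □

All properties that we use survive small perturbations. We may therefore assume, here and below, that no three vertices are collinear. Let $S$ be the vertex set of $P_0$.

LEMMA 5.2. *A triangulation of $S$ with a rung at $u_m$ and a rung at $v_{m+1}$ contains a ladder and all sides of $P_0$.*

PROOF. List its rungs in the order in which they cross the $y$-axis, from the top. The first and last are the hull edges $(0,0)$ and $(2m+1,2m+1)$. Two consecutive rungs bound a triangle. By symmetry, let them be $(i,j)$ and $(i',j)$.

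By (ii) we have $i<i'$, so indices never decrease along the list. Since $u_m$ carries a rung, we cannot have $i<m<i'$. If $i'>i+1$, then (i) and (ii) place $u_{i+1}$ inside the triangle $u_iu_{i'}v_j$, which is impossible. Hence $i'=i+1$. □

THEOREM 5.2. *For $1\le k\le n/4-1$, the worst-case ratio $|T|/\mathrm M(S)$ over $k$-optimal triangulations $T$ of sets $S$ of at most $n$ points is $\Theta(n)$.*

PROOF. The upper bound holds for every triangulation, since there are fewer than $3n$ edges and each is shorter than the perimeter of the hull.

For the lower bound, take $m=\lfloor n/4\rfloor-1\ge k$ and $h=1/n$. Let $T$ consist of $L$, the sides of $P_0$, the hull edges, and an MWT of each region between $P_0$ and its hull. An exchange of at most $m$ edges leaves a rung at $u_m$ and a rung at $v_{m+1}$. By Lemmas 5.2 and 5.1, it cannot shorten $T$. The rungs give $|T|=\Omega(n)$.

Now take the sides and one diagonal of the rectangle, and complete them to a triangulation of $S$. Each added edge joins two $u$'s or two $v$'s, and so has length $O(1/n)$. Hence $\mathrm M(S)=O(1)$. □

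To obtain the logarithmic term, we use $L$ as a barrier between two flat chains that an MWT would join to each other.

THEOREM 5.3. *For $2\le k\le r/5$ and $r\le n$, the worst-case ratio $|T|/\mathrm M(P)$ over $k$-optimal triangulations $T$ of polygons $P$ with at most $n$ vertices and at most $r$ reflex angles is $\Theta(r+\log n)$.*

PROOF. The upper bound is Theorem 5.1. For the lower bound we may assume $n\ge50$. Take $m=\lfloor r/5\rfloor\ge k$, $h=1/n$ and $N=\lfloor n/10\rfloor-2$.

Attach a convex *cap* to the side $u_0v_0$ of $P_0$. Its $N$ new vertices lie on the parabola $y=4-2x^2$, with $x$-coordinates equally spaced from $-\frac12$ to $\frac12$. Attach the reflection of this cap in the origin to the opposite side. The resulting polygon $P$ has $4m+4+2N\le n$ vertices and $4m\le r$ reflex angles. Let $T$ consist of $L$ and an MWT of each cap.

We show that $T$ is $m$-optimal. A segment from a new vertex of the upper cap to one of $u_1,\dots,u_m$ has slope greater than $\frac12$. It passes above $u_0$, and so it does not cross $u_0v_0$. Consequently, every diagonal that crosses $u_0v_0$ crosses all $m+1$ rungs $(0,0),\dots,(m,0)$. An exchange of at most $m$ edges therefore keeps $u_0v_0$, and by symmetry it keeps $u_{2m+1}v_{2m+1}$. It cannot shorten the triangulations of the caps. Nor can it shorten the triangulation of $P_0$, by Lemmas 5.2 and 5.1, since every triangulation of $P_0$ extends to one of $S$.

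The rungs give $|T|=\Omega(m)$. Next, represent the triangulation of a cap by a tree as in Section 4, with horizontal lengths as weights. There are $N-1$ leaves of weight $1/(N-1)$, and any $N-1$ leaves of a binary tree have average depth at least $\log(N-1)$. Hence $|T|=\Omega(m+\log N)=\Omega(r+\log n)$.

Finally, the diagonals $u_0u_{2m+1}$ and $v_0v_{2m+1}$ cut off two pockets of diameter $O(1/n)$. Any triangulations of these pockets have length $O(1)$. The rest of $P$ is convex. Divide it into trapezoids by $N$ vertical diagonals, each of length $O(1/n)$, and add one diagonal to each trapezoid. The total length is $O(1)$, so $\mathrm M(P)=O(1)$. □

## References

[1] S. Azizeddin, P. Mahmoudkhan, and S. Mohammadkhani, A 4.575 approximation for Euclidean minimum-weight triangulation, arXiv:2612.07305, 2026.

[2] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *J. ACM*, **41** (1994), 153–180.

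[3] U. A. Brodowsky, S. Hougardy, and X. Zhong, The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem, *SIAM J. Comput.*, **52** (2023), 841–864.

[4] M. T. Dickerson, J. M. Keil, and M. H. Montague, A large subgraph of the minimum weight triangulation, *Discrete Comput. Geom.*, **18** (1997), 289–304.

[5] R. L. Drysdale, S. McElfresh, and J. S. Snoeyink, On exclusion regions for optimal triangulations, *Discrete Appl. Math.*, **109** (2001), 49–65.

[6] E. N. Gilbert and E. F. Moore, Variable-length binary encodings, *Bell System Tech. J.*, **38** (1959), 933–967.

[7] A. Haas, Solving large-scale minimum-weight triangulation instances to provable optimality, *Proceedings of the 34th Symposium on Computational Geometry*, 2018.

[8] S. Hertel and K. Mehlhorn, Fast triangulation of the plane with respect to simple polygons, *Inform. and Control*, **64** (1985), 52–76.

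[9] B. Jartoux and N. H. Mustafa, Optimality of geometric local search, *Proceedings of the 34th Symposium on Computational Geometry*, 2018.

[10] D. G. Kirkpatrick, A note on Delaunay and optimal triangulations, *Inform. Process. Lett.*, **10** (1980).

[11] G. T. Klincsek, Minimal triangulations of polygonal domains, *Ann. Discrete Math.*, **9** (1980), 121–123.

[12] C. Levcopoulos and D. Krznaric, A linear-time approximation scheme for minimum weight triangulation of convex polygons, *Algorithmica*, **21** (1998), 285–311.

[13] C. Levcopoulos and D. Krznaric, Quasi-greedy triangulations approximating the minimum weight triangulation, *J. Algorithms*, **27** (1998), 303–338.

[14] C. Levcopoulos and A. Lingas, On approximation behavior of the greedy triangulation for convex polygons, *Algorithmica*, **2** (1987), 175–193.

[15] C. Levcopoulos, A. Lingas, and J.-R. Sack, Heuristics for optimum binary search trees and minimum weight triangulation problems, *Theoret. Comput. Sci.*, **66** (1989), 181–203.

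[16] W. Mulzer and G. Rote, Minimum-weight triangulation is NP-hard, *J. ACM*, **55** (2008), Article 11.

[17] J. Remy and A. Steger, A quasi-polynomial time approximation scheme for minimum weight triangulation, *J. ACM*, **56** (2009), Article 15.

[18] Y.-F. Xu, Minimum weight triangulations, in *Handbook of Combinatorial Optimization* (D.-Z. Du and P. M. Pardalos, eds.), Kluwer, 1998.

[19] A. Yousefi and N. E. Young, On a linear program for minimum-weight triangulation, *SIAM J. Comput.*, **43** (2014), 25–51.
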